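# Plant-Independent Actuator Scheduling With Closed-Loop Performance Bounds Set by the Pole Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one sparse actuator schedule, fixed before the plant is known, can support near-optimal feedback control. Consider a stabilizable discrete-time linear plant with a positive definite state cost. Let $P$ be its Riccati solution under full actuation, and call $\nu=\log\det(I+B^\top PB)$ its pole shift. We analyze a random periodic schedule that activates exactly $d$ of the $m$ actuators at every step, each scaled by $\sqrt{m/d}$. With high probability it satisfies two bounds simultaneously for all such plants with at most $n$ states. If $\nu$ is below a threshold $\kappa$, the optimal infinite-horizon cost is within a factor $1\pm\epsilon$ of the fully actuated cost, from every state and every time. Here $\kappa$ is of order $\epsilon^2d/(m\log n)$, up to factors polylogarithmic in $m$, $1/\epsilon$ and $\log n$. For arbitrary $\nu$, the cost grows by a factor of at most $O(n/\kappa)\,e^{10\nu/\kappa}$. The feedback gains depend on the plant, but the schedule does not. For $d\le m/2$ we prove two converses: the exponential dependence on $\nu m/d$ is unavoidable, and no schedule keeps the loss bounded for all plants with $\nu\le(\log n)^{-2/5}$.

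## I. Introduction

When many actuators share a channel or a power source, only a few can act at a time. Deciding which ones, or dually which sensors to read, is a problem that goes back at least to Athans [2]. Siami, Olshevsky and Jadbabaie [1] brought spectral sparsification to this problem. They showed that over a horizon of at least $n$ steps, a weighted schedule with a constant average number of active actuators approximates the controllability Gramian.

Later work treated joint sensor and actuator schedules [3], hard limits at each step [4], and greedy scheduling for quadratic control [5]. For filtering, periodic schedules approach the optimal cost [6], and fast switching approaches a convex lower bound in continuous time [7]. A recent survey is [8].

In these results the schedule is computed from the plant. Random schedules have also been analyzed, but for one fixed plant and in expectation [9], [10]. The obvious plant-independent choice, round robin, can destroy stabilizability through aliasing [11]. We know of no published result that bounds the closed-loop cost of a single sparse schedule uniformly over plants.

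We prove such a bound. It depends on the plant only through the dimension and one number, the pole shift $\nu$, which measures how far optimal feedback moves the poles. Frequencies, eigenvalue gaps and condition numbers play no role. For stabilizable plants with positive definite state cost, and with active inputs scaled by $\sqrt{m/d}$, we show the following.

- One schedule reproduces the fully actuated cost within $1\pm\epsilon$ for all plants with at most $n$ states and $\nu\le\kappa$. The threshold $\kappa$ decays only about logarithmically in $n$.
- The same schedule stabilizes every such plant regardless of $\nu$, with a cost ratio of at most $O(n/\kappa)e^{10\nu/\kappa}$.
- For $d\le m/2$, no schedule has a dimension-free threshold. The obstruction is that the idle times of some actuator always contain a high-dimensional additive cube.

The probabilistic input is a sampling inequality for sequences with concentrated Fourier transform [13]–[16], in the form due to Guédon, Mendelson, Pajor and Tomczak-Jaegermann [15]. We obtain Fourier concentration by averaging over time shifts. Ostrovskii [17] used this device for linear recurrences, and it is classical for Hankel operators [18].

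When $\nu$ is large, the relevant signals need not be concentrated in frequency. Our main new step is to construct a log-concave weight in time under which they become locally concentrated, and to bound the range of this weight by $e^{\nu/\kappa}$. The construction combines log-determinant scaling, as in [19], with optimality conditions like those of log-concave density estimation [20]. Universal sampling of band-limited signals is studied in [21], [22]. Our lower bound is related to the impossibility result for general spectra in [21], and to Bourgain's example for the Walsh system (see [15]).

**Potential application domains.** On a time-triggered bus, the slot table is often fixed before the controllers are designed. In wide-area damping control, the linearized model changes with the operating point. In both cases it is useful to retune the gains while leaving the schedule in place.

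## II. Preliminaries and Definitions

### A. Mathematical Notations

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|$ for the $\ell^2$ norm of a sequence. Intervals of time consist of integers.

For $g:\mathbb Z\to\mathbb R^m$, let $\hat g(\omega)=\sum_kg(k)e^{-\mathrm ik\omega}$. The $L_q$ norms $\|\cdot\|_q$ use the measure $d\omega/2\pi$. The Wiener norm is defined by $\|g\|_W^2=\sum_{j}\|\hat g_j\|_1^2$. For finitely many matrices $G_i$ and vectors $\zeta_l$, Cauchy–Schwarz and Parseval give

$$g(k)=\sum_{i+l=k}G_i\zeta_l\quad\Longrightarrow\quad\|g\|_W^2\le\Big(\sum_i\|G_i\|_F^2\Big)\Big(\sum_l|\zeta_l|^2\Big).\tag{1}$$

### B. Linear Systems and Quadratic Cost

A *plant* $(A,B,Q)$ consists of the dynamics $x(k+1)=Ax(k)+Bu(k)$, where $B=[b_1\cdots b_m]$, and the cost $\sum_k\big(x(k)^\top Qx(k)+|u(k)|^2\big)$.

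**Assumption 1.** Every plant has $(A,B)$ stabilizable and $Q\succ0$.

The optimal cost from state $x$ is $x^\top Px$, where $P$ is the unique positive definite solution of

$$P=Q+A^\top(P^{-1}+BB^\top)^{-1}A.\tag{2}$$

A *schedule* is a sequence of sets $\sigma_k\subseteq\{1,\dots,m\}$ with $|\sigma_k|\le d$. The scheduled system is

$$x(k+1)=Ax(k)+\sqrt{m/d}\sum_{j\in\sigma_k}b_ju_j(k).\tag{3}$$

Section VI removes the scaling. Put $w_j(k)=m/d$ for $j\in\sigma_k$, and $w_j(k)=0$ otherwise. Write $|g(k)|_w^2=\sum_jw_j(k)g_j(k)^2$ and $\|g\|_w^2=\sum_k|g(k)|_w^2$.

Let $J_\sigma(k,x)$ be the optimal infinite-horizon cost of (3) from state $x$ at time $k$. If it is finite for all $x$, we write it as $x^\top P_\sigma(k)x$.

### C. Random Sampling of Quadratic Forms

**Lemma 1** ([15]). *Suppose the norm of a Banach space satisfies*
$$\Big\|\frac{x+y}2\Big\|^2+\lambda^{-2}\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}{2}.$$
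*For linear functionals $X_1,\dots,X_N$ with $N\ge2$, and independent standard Gaussians $\gamma_k$,*
$$\mathbf E\sup_{\|y\|\le1}\Big|\sum_k\gamma_kX_k(y)^2\Big|\le C\lambda^5\sqrt{\log N}\,\max_k\|X_k\|_*\sup_{\|y\|\le1}\Big(\sum_kX_k(y)^2\Big)^{1/2}.$$

In [15] the factor is $\lambda^4$ times the type 2 constant of the dual space, and that constant is $O(\lambda)$. For $1<q\le2$, the space $L_q$ satisfies the hypothesis with $\lambda^{-2}=q-1$ [24].

**Lemma 2** (Talagrand's inequality; see [23]). *Let $Z=\sup_y|\sum_kY_k(y)|$, where the $Y_k$ are independent, centered, separable processes. Suppose $|Y_k(y)|\le b$ and $\sum_k\mathbf EY_k(y)^2\le v$ for all $y$. Then $Z\le2\mathbf EZ+C(\sqrt{vu}+bu)$ with probability at least $1-e^{-u}$.*

## III. Closed-Loop Performance Metrics

We compare $P_\sigma(k)$ with $P$ in the Loewner order. Such bounds pass to every systemic metric of [1], evaluated at $P^{-1}$ in place of the Gramian.

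**Definition 1.** The *pole shift* of a plant is $\nu=\log\det(I+B^\top PB)$.

The optimal closed-loop matrix is $A_{\rm cl}=(I+BB^\top P)^{-1}A$. Hence, for invertible $A$,
$$\nu=\sum_i\log|\lambda_i(A)|-\sum_i\log|\lambda_i(A_{\rm cl})|.$$
As $Q\to0$, this tends to twice the instability entropy that appears in the data-rate theorem [12].

Let $P_\gamma$ and $\nu_\gamma$ belong to the weakened plant $(A,\sqrt\gamma B,Q)$, where $0<\gamma\le1$. Applying the input $u/\sqrt\gamma$ shows that

$$P_\gamma\preceq P/\gamma,\qquad\text{and therefore}\qquad\nu_\gamma\le\nu.\tag{4}$$

**Definition 2.** A *dual trajectory* is a pair of square-summable sequences $(z,e)$ with
$$z(k)=A^\top z(k+1)+Q^{1/2}e(k),\qquad k\ge0.$$
Its output is $f(k)=B^\top z(k+1)$. Its energy on an interval $I$ is $E(I)=\sum_{k\in I}(|e(k)|^2+|f(k)|^2)$. We set $E=\|e\|^2+\|f\|^2$ and $E_\sigma=\|e\|^2+\|f\|_w^2$.

**Proposition 1.**

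(a) *Every dual trajectory satisfies $z(k)^\top P^{-1}z(k)\le E([k,\infty))$. For each $z(0)$, some dual trajectory attains equality at $k=0$.*

(b) *If $E\le R\,E_\sigma$ for all dual trajectories, then $P_\sigma(0)\preceq RP$.*

(c) *For a dual trajectory with $z(0)\neq0$, the state $x=P^{-1}z(0)$ satisfies*
$$\frac{J_\sigma(0,x)}{x^\top Px}\ge\frac{z(0)^\top P^{-1}z(0)}{E_\sigma}.$$

*Proof.* For $N\succ0$, least squares gives

$$\min\{|e|^2+y^\top Ny:\ z=A^\top y+Q^{1/2}e\}=z^\top(Q+A^\top N^{-1}A)^{-1}z.\tag{5}$$

(a) Iterate (5) with $N=P^{-1}+BB^\top$, and use $z(k)\to0$. Equality holds for $z=Px$ and $e=Q^{1/2}x$, where $x$ is the optimal closed-loop trajectory.

(b) Let $\Pi_t$ be the optimal cost matrix of (3) over horizon $t$ with terminal weight $(d/m)P$. By the Riccati recursion and (5), $z(0)^\top\Pi_t^{-1}z(0)$ is the minimum of
$$\sum_{k<t}\big(|e(k)|^2+|f(k)|_w^2\big)+\tfrac md\,z(t)^\top P^{-1}z(t).$$
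Continue a minimizer past time $t$ by the equality case of (a). Since $w_j\le m/d$, the minimum is at least $E_\sigma\ge E/R\ge z(0)^\top P^{-1}z(0)/R$. Thus $\Pi_t\preceq RP$. The optimal costs with zero terminal weight are no larger, and they increase to $J_\sigma$.

(c) Along any solution of (3),
$$x(k)^\top z(k)-x(k+1)^\top z(k+1)=x(k)^\top Q^{1/2}e(k)-\sum_j\sqrt{w_j(k)}\,u_j(k)f_j(k).$$
If the cost is finite, then $x(k)\to0$. Summing over $k$ and applying Cauchy–Schwarz gives $(x^\top z(0))^2\le J_\sigma(0,x)E_\sigma$. ∎

We next describe the output on a window of length $\ell$. By time invariance there is a matrix $L=[L_0\ L_1]$, independent of $l$, such that

$$\big(f(l+i)\big)_{0\le i<\ell}=Ly_l,\qquad y_l=\big(P^{-1/2}z(l+\ell);\ e(l),\dots,e(l+\ell-1)\big).\tag{6}$$

Let $s_1,s_2,\dots$ be the eigenvalues of $L_1^\top L_1$, and put $\Delta(\ell)=\sum_is_i/(1+s_i)$. For weights $\mu_i\in(0,1]$, let $M=\operatorname{diag}(\mu_0,\dots,\mu_{\ell-1})\otimes I_m$.

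**Lemma 3.** *Suppose the plant has at most $n$ states.*

(a) *With $P_\ell=P$ and $P_i=Q+A^\top(P_{i+1}^{-1}+\mu_iBB^\top)^{-1}A$,*
$$\log\det(I+L^\top ML)=\sum_{i<\ell}\log\det(I+\mu_iB^\top P_{i+1}B).$$
*In particular, $\Delta(\ell)\le\sum_i\log(1+s_i)\le\ell\nu$.*

(b) *There is a matrix $G$ with $\|G\|_F^2\le n+\Delta(\ell)$ such that, for every dual trajectory and every $l\ge0$,*
$$M^{1/2}Ly_l=G\zeta_l\quad\text{with}\quad|\zeta_l|^2=\sum_{i<\ell}\big(|e(l+i)|^2+\mu_i|f(l+i)|^2\big).$$

*Proof.* (a) Let $y_0$ be standard Gaussian, and observe $M^{1/2}Ly_0$ in unit white noise. The observation has covariance $I+M^{1/2}LL^\top M^{1/2}$. A Kalman filter run from $i=\ell-1$ down to $i=0$ has innovation covariances $I+\mu_iB^\top P_{i+1}B$. The product of their determinants is the determinant of the observation covariance. For the last claim, take $M=I$ and use $L_1L_1^\top\preceq LL^\top$.

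(b) Let $\Pi$ be the orthogonal projector onto the range of $M^{1/2}L_0$, which has rank at most $n$. Put $L'=(I-\Pi)M^{1/2}L_1$ and $F=M^{1/2}Ly_l$, and let $\bar e$ stack the values of $e$ in the window. Then $F=\Pi F+L'\bar e$ is an orthogonal decomposition. Take
$$G=\big[\Pi\quad L'(I+L'^\top L')^{-1/2}\big],\qquad\zeta_l=\big(\Pi F;\ (I+L'^\top L')^{1/2}\bar e\big).$$
The bound on $\|G\|_F^2$ follows from $L'^\top L'\preceq L_1^\top L_1$. ∎

## IV. Universal Actuator Scheduling Problems

The schedule is chosen first, knowing $m$, $d$ and a bound $n$ on the state dimension. An adversary who sees the schedule then chooses the plant. Finally, the controller is designed for that plant and that schedule. We ask three questions.

- For which plants can one schedule be nearly as good as full actuation?
- How much can it lose on the remaining plants?
- Can the guarantee be independent of the dimension?

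## V. A Weighted Universal Actuator Schedule

> **Algorithm 1.** *Input:* $n,m,d,\kappa$.
> 1. Set $T=\lceil4n/\kappa\rceil$.
> 2. Draw $\sigma_0,\dots,\sigma_{9T-1}$ independently and uniformly among the $d$-element subsets of $\{1,\dots,m\}$.
> 3. Repeat this sequence periodically.

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds. Let $1\le d\le m$ and $\epsilon\in(0,1]$, and let $\kappa\in(0,1/10]$ satisfy*

$$\kappa\,\log(nm/\kappa)\,\log^5(1/\kappa)\le c_0\,\epsilon^2\,d/m.\tag{7}$$

*With probability at least $1-1/T$, the schedule of Algorithm 1 satisfies both bounds below, simultaneously for all times $k$ and all plants with at most $n$ states that obey Assumption 1.*

(i) *If $\nu\le\kappa$, then $(1-\epsilon)P\preceq P_\sigma(k)\preceq(1+\epsilon)P$.*

(ii) *For every value of $\nu$, $\ P_\sigma(k)\preceq C\,(n/\kappa)\,e^{10\nu/\kappa}\,P$.*

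The proof occupies the next three subsections. We set $\eta=\epsilon/C_0$, where $C_0\ge34$ is a sufficiently large absolute constant. The constant $c_0$ is chosen after $C_0$.

### A. Randomized Approach: Balanced Schedules

**Lemma 4.** *With probability at least $1-1/T$, every interval $I$ of length at most $9T$ and every square-summable $g:\mathbb Z\to\mathbb R^m$ satisfy*

$$\Big|\sum_{k\in I}\big(|g(k)|_w^2-|g(k)|^2\big)\Big|\le\eta\big(\|g\|^2+\|g\|_W^2/\kappa\big).\tag{8}$$

*Proof.* It suffices to treat each actuator $j$ separately, with $g$ scalar. Fix $j$ and $I$, and let $p=d/m$. The variables $w_j(k)$, $k\in I$, are independent, have mean one, and lie in $[0,1/p]$.

Let $\theta=1/\log(1/\kappa)$ and $1/q=1-\theta/2$. Define a norm on $\ell^2(\mathbb Z)$ by
$$\mathcal N(g)^2=\|g\|^2+\|\hat g\|_q^2/\kappa.$$
Since $q-1\ge\theta/2$, it satisfies the hypothesis of Lemma 1 with $\lambda^2=2\log(1/\kappa)$. Hölder's inequality gives $\|\hat g\|_q\le\|\hat g\|_1^{1-\theta}\|g\|^\theta$. As $\kappa^{-\theta}<3$, it follows that
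$$\mathcal N(g)^2\le4\big(\|g\|^2+\|g\|_W^2/\kappa\big).$$
It is therefore enough to show that $Z\le\eta/4$, where
$$Z=\sup_{\mathcal N(g)\le1}\Big|\sum_{k\in I}(w_j(k)-1)g(k)^2\Big|.$$

On this unit ball, $g(k)^2\le\|\hat g\|_q^2\le\kappa$ and $\|g\|\le1$. Apply Gaussian symmetrization, and then Lemma 1 to the functionals $g\mapsto\sqrt{w_j(k)}\,g(k)$. This gives
$$\mathbf EZ\le\alpha\sqrt{1+\mathbf EZ},\qquad\alpha=C\lambda^5\sqrt{(\kappa/p)\log(9T)}.$$
By (7), $\alpha\le C\sqrt{c_0}\,\epsilon\le1$, and so $\mathbf EZ\le2\alpha$.

Now apply Lemma 2 with $b=v=\kappa/p$ and $u=\log(81mT^3)$. For small $c_0$, condition (7) gives $Z\le\eta/4$ with probability at least $1-e^{-u}$. Modulo the period there are at most $81mT^2$ pairs $(j,I)$, and a union bound finishes the proof. ∎

From now on we assume (8), and the argument is deterministic. Property (8) is preserved when the schedule is shifted, so it suffices to prove Theorem 1 at $k=0$.

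### B. Plants With Small Pole Shift

**Lemma 5.** *Suppose $\Delta(T)\le\kappa T$. For every dual trajectory and every $b\ge T$,*
$$\Big|\sum_{k\ge b}\big(|f(k)|_w^2-|f(k)|^2\big)\Big|\le12\eta\,E([b-T,\infty)).$$

*Proof.* Partition $[b,\infty)$ into blocks $I=[a,a+T)$, and let $I^*=[a-T,a+2T)$. Define
$$g=\frac1T\sum_{|l-a|<T}f\,\mathbf 1_{[l,l+T)}.$$
Then $g=f$ on $I$, and $\|g\|^2\le E(I^*)$. By Lemma 3(b) with $M=I$, and by (1),
$$\|g\|_W^2\le T^{-2}(n+\kappa T)\cdot2T\,E(I^*)\le3\kappa E(I^*).$$
By (8), the error on $I$ is at most $4\eta E(I^*)$. Each time lies in at most three of the intervals $I^*$. ∎

This averaging is not available near time zero. There we extend the output to negative times, using the Poisson kernel of a contraction [25].

**Lemma 6.** *Every dual trajectory satisfies*
$$\Big|\sum_{0\le k<T}\big(|f(k)|_w^2-|f(k)|^2\big)\Big|\le\eta\,(4+\nu/\kappa)\,E.$$

*Proof.* Let $\mathcal H$ be the complexified completion of the space of dual trajectories in the norm $\sqrt E$. Let $S$ be the left shift, and let $H$ map a trajectory to $f(0)$. Then

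$$\|Sy\|^2+|Hy|^2\le\|y\|^2,\qquad y\in\mathcal H.\tag{9}$$

By Proposition 1(a), $E\ge z(1)^\top(P^{-1}+BB^\top)z(1)$. Hence the vectors $h_j\in\mathcal H$ that represent the coordinates of $H$ satisfy
$$\sum_j\|h_j\|^2\le\operatorname{Trace}\big(B^\top(P^{-1}+BB^\top)^{-1}B\big)=\operatorname{Trace}\big(I-(I+B^\top PB)^{-1}\big)\le\nu.$$

Fix $0<t<1$ and put $\mathcal R=(I-te^{-\mathrm i\omega}S)^{-1}$. The operator
$$\mathcal P(\omega)=\mathcal R+\mathcal R^*-I=\mathcal R^*(I-t^2S^*S)\mathcal R$$
is positive semidefinite, and its mean over $\omega$ is $I$.

If $y=\mathcal RH^*v$, then (9) gives
$$\|y-H^*v\|^2=t^2\|Sy\|^2\le\|y\|^2-|Hy|^2.$$
Expanding the left side yields $|Hy|^2\le2|Hy||v|$. Thus $\|H\mathcal RH^*\|\le2$, and $H\mathcal PH^*\preceq4I$.

Let $\xi\in\mathcal H$ be the given trajectory, and define $g$ by $\hat g=H\mathcal P\xi$. This sequence is real, and $g(k)=t^kf(k)$ for $k\ge0$. Positivity of $\mathcal P$ gives
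$$|\hat g|^2\le4\langle\mathcal P\xi,\xi\rangle,\qquad|\hat g_j|^2\le\langle\mathcal Ph_j,h_j\rangle\langle\mathcal P\xi,\xi\rangle.$$
Integrating, with Cauchy–Schwarz for the second bound, we obtain $\|g\|^2\le4E$ and $\|g\|_W^2\le\nu E$. Apply (8) on $[0,T)$ and let $t\to1$. ∎

*Proof of Theorem 1(i).* If $\nu\le\kappa$, then $\Delta(T)\le\kappa T$ by Lemma 3(a). Lemmas 5 and 6 give
$$|E_\sigma-E|\le17\eta E\le\epsilon E/2.$$
Proposition 1(b) now gives the upper bound. Proposition 1(c), applied to the equality case of (a), gives the lower bound. ∎

### C. Plants With Arbitrary Pole Shift: Equalizing the Leverage Scores

Consider the concave nondecreasing functions

$$\varphi(x)=-\sum_{s=1}^T\beta_s\,(s-x)_+,\qquad\beta_s\ge0,\tag{10}$$

and put $\mu_i=e^{\varphi(i)}$. Then $\mu_i\le1$, with equality for $i\ge T$. We call $s$ a *knot* if $\beta_s>0$ or $s=0$.

Take the window length $N=4T+1$ in (6), and define

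$$G=M^{1/2}L\,(I+L^\top ML)^{-1/2}.\tag{11}$$

Let $G_i$ be the block row of $G$ for time $i$. The *leverage score* of time $i$ is $\tau_i=\|G_i\|_F^2$. We set $\tau_i=0$ outside $[0,N)$.

**Lemma 7.** *Suppose $\Delta(\ell)\le\kappa\ell/4$ for all $\ell$. There is a function (10) with $\varphi(0)\ge-\nu/\kappa$ such that, for every knot $s$ and every integer $\ell\ge1$,*
$$\sum_{|i-s|\le\ell}\tau_i\le4\kappa\ell.$$

*Proof.* We minimize
$$\Psi(\varphi)=\log\det(I+L^\top ML)-\kappa\sum_{i\ge0}\varphi(i)$$
over the cone (10).

The shifted function $\tilde\varphi(x)=\varphi(x+1)$, for $x\ge0$, lies in the same cone. In the sum of Lemma 3(a), this shift deletes the nonnegative term $i=0$ and appends a term equal to $\nu$. Therefore
$$\Psi(\tilde\varphi)\le\Psi(\varphi)+\nu+\kappa\varphi(0).$$
So shifting decreases $\Psi$ as long as $\varphi(0)<-\nu/\kappa$. After at most $T$ shifts we reach the compact set $\{\varphi(0)\ge-\nu/\kappa\}$. That set therefore contains a global minimizer, which we now fix.

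For $s\in\mathbb Z$, define
$$Y(s)=\sum_{i\ge0}(\kappa-\tau_i)(s-i)_+.$$
The derivative of the log-determinant with respect to $\varphi(i)$ is $\tau_i$, so $Y(s)=\partial\Psi/\partial\beta_s$ for $1\le s\le T$. By optimality, $Y(s)\ge0$ on this range, with equality at the knots. Also $Y(s)=0$ for $s\le0$.

Next let $s>T$. The squared norm of row $j$ of $G_i$ equals
$$\sup_{y_0\ne0}\ \frac{\mu_if_j(i)^2}{|y_0|^2+|M^{1/2}Ly_0|^2}.$$
The denominator is at least the weighted energy on $[0,\min(s,N))$. Lemma 3(b), applied to that window, gives
$$\sum_{i<s}\tau_i\le n+\kappa s/4\le\kappa s/2.$$
Hence $Y(s)\ge\kappa s(s+1)/2-\kappa s^2/2\ge0$.

Thus $Y\ge0$ everywhere. At a knot $s$,
$$0\le Y(s+2\ell)+Y(s-2\ell)-2Y(s)=\sum_{i\ge0}(\kappa-\tau_i)\,(2\ell-|i-s|)_+.$$
It follows that $\ell\sum_{|i-s|\le\ell}\tau_i\le4\kappa\ell^2$. ∎

We will estimate the output in the weight
$$\rho_k=\sum_{i=0}^k\mu_i\mu_{k-i}.$$
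The next lemma shows that a constant fraction of this sum comes from intervals on which Lemma 7 controls the leverage. The radius function in its proof is a one-dimensional analogue of the one in [26].

**Lemma 8.** *For every function (10), there are finitely many intervals $J_a\subseteq[0,4T]$ and numbers $r_a\ge1$ with the following properties.*

(a) *$|J_a|\le3r_a$, and all of $J_a$ lies within distance $2r_a$ of one knot. Each integer belongs to at most $85$ of the intervals.*

(b) *Let*
$$\theta_a(k)=\frac1{r_a}\Big(\sum_{i+l=k,\ i,l\in J_a}\sqrt{\mu_i\mu_l}\Big)^2,\qquad\theta=\sum_a\theta_a.$$
*Then $\theta(k)\le C\rho_k$ for all $k\ge 0$, and $\theta(k)\ge c\rho_k$ for $0\le k\le4T$.*

*Proof.* For real $x\ge0$, let $r(x)$ be the least $R\ge1$ such that
$$R\ge x\qquad\text{or}\qquad R\sum_{|s-x|\le R}\beta_s\ge1.$$
If $R$ qualifies for $x$, then $R+|x-y|$ qualifies for $y$, so $r$ is $1$-Lipschitz. Moreover $r(x)\le\max(1,x)$, and some knot lies within $r(x)$ of $x$.

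Set $x_0=0$, $r_a=r(x_a)$ and $x_{a+1}=x_a+r_a/8$, and keep the indices with $x_a\le2T$. Define
$$J_a=\{i\ge0:\ |i-x_a|\le3r_a/4\}.$$
Only the overlap bound in (a) needs an argument. If $i\in J_a$, then $\frac47r(i)\le r_a\le4r(i)$. The corresponding points $x_a$ lie within $3r(i)$ of $i$ and are at least $r(i)/14$ apart. So there are at most $85$ of them.

For (b), fix $k$ and put $q(i)=\mu_i\mu_{k-i}$ for $0\le i\le k$. Cauchy–Schwarz gives $\theta_a(k)\le3\sum_{i\in J_a,\,i\le k}q(i)$. With the overlap bound, this proves $\theta(k)\le C\rho_k$.

Now let $k\le4T$, $x=k/2$ and $r=r(x)$. By (10),
$$q(i)=e^{2\varphi(x)-D(|i-x|)},\qquad D(h)=\sum_s\beta_s\,(h-|s-x|)_+.$$
As $D$ is nondecreasing, the maximum $q_*$ of $q$ is attained at the integers nearest to $x$.

If $r<h\le x$, then $r<x$, so $\sum_{|s-x|\le r}\beta_s\ge1/r$. Hence $D(h)\ge D(r)+(h-r)/r$. This gives $q(i)\le q_*e^{1-|i-x|/r}$ for all $i$, and summing yields
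$$\rho_k\le9\,r\,q_*.$$

On the other hand, every integer $i$ with $|i-x|\le r/2$ lies in $[0,k]$ and has $q(i)\ge e^{-1}q_*$. If $r=1$, these are the integers nearest to $x$. If $r>1$, then $R=\max(1,|i-x|)$ is smaller than $r$ and does not qualify. So $R<x$ and $D(|i-x|)<1$. There are at least $r/2$ such integers, and they are symmetric about $x$.

Choose $a$ with $x_a\le x\le x_{a+1}$. Then $\frac78r_a\le r\le\frac98r_a$, so all these integers lie in $J_a$. Therefore
$$\theta_a(k)\ge r_a^{-1}(r/2)^2e^{-1}q_*\ge c\rho_k.\qquad∎$$

*Proof of Theorem 1(ii).* If $\nu=0$, then $B=0$ and there is nothing to prove. Assume $\nu>0$.

*Step 1: weakening the actuators.* Let $\gamma=e^{-8\nu/\kappa}$. For all $s\ge0$,
$$\frac{\gamma s}{1+\gamma s}\le\frac{2\log(1+s)}{\log(1/\gamma)}.$$
Indeed, the right side is at least $1$ when $s\ge\gamma^{-1/2}$, and otherwise it is at least $\sqrt\gamma\,s$ by concavity.

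Replacing $B$ by $\sqrt\gamma B$ replaces $L_1$ by $\sqrt\gamma L_1$. By Lemma 3(a), the weakened plant therefore has $\Delta(\ell)\le\kappa\ell/4$ for all $\ell$. By (4), its pole shift is at most $\nu$. Steps 2 and 3 concern this weakened plant.

*Step 2: a weighted estimate on $[0,4T)$.* Take $\varphi$ from Lemma 7. Then
$$e^{-2\nu/\kappa}\le\rho_k\le k+1\quad\text{for all }k\ge0,\qquad\rho_k\ge T\quad\text{for }k\ge3T.$$
Fix a dual trajectory, and define the finite quantity
$$X=\sum_{k<4T}\rho_k|f(k)|^2+T\sum_{k\ge4T}|f(k)|^2.$$

With $G$ as in (11), put $\zeta_l=(I+L^\top ML)^{1/2}y_l$. Then $G_i\zeta_l=\sqrt{\mu_i}\,f(i+l)$ for $0\le i\le4T$. Bounding the terminal part of $y_l$ by Proposition 1(a), we get
$$\sum_{i\le4T}\mu_i|f(i+l)|^2\ \le\ |\zeta_l|^2\ \le\ \|e\|^2+\sum_{i\ge0}\mu_i|f(i+l)|^2.$$
Let $\Xi_a=\sum_{l\in J_a}\mu_l|\zeta_l|^2$, with the intervals of Lemma 8. By bounded overlap,

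$$\sum_a\Xi_a\le85\sum_{l=0}^{4T}\mu_l|\zeta_l|^2\le C\big(T\|e\|^2+X\big).\tag{12}$$

Consider the sequences
$$g_a(k)=\sqrt{\theta_a(k)}\,f(k)=r_a^{-1/2}\sum_{i+l=k,\ i,l\in J_a}G_i\,\sqrt{\mu_l}\,\zeta_l,$$
which are supported in $[0,8T]$. Cauchy–Schwarz gives $\|g_a\|^2\le3\Xi_a$. Lemma 7 with $\ell=\lceil2r_a\rceil$ gives $\sum_{i\in J_a}\tau_i\le12\kappa r_a$, so (1) gives $\|g_a\|_W^2\le12\kappa\,\Xi_a$. Hence, by (8),
$$\sum_k\theta_a(k)|f(k)|^2\le\sum_k\theta_a(k)|f(k)|_w^2+15\eta\,\Xi_a.$$
Sum over $a$, and use Lemma 8(b) and (12):

$$\sum_{k<4T}\rho_k|f(k)|^2\le CT\,E_\sigma+C\eta X.\tag{13}$$

*Step 3: the tail.* We have $T\sum_{k\ge3T}|f(k)|^2\le X$. Lemma 5 with $b=4T$ therefore gives
$$T\sum_{k\ge4T}|f(k)|^2\le T\|f\|_w^2+12\eta\big(T\|e\|^2+X\big).$$
Adding (13), we obtain $X\le CT\,E_\sigma+C\eta X$. For $C_0$ large enough, the last term is at most $X/2$ and can be absorbed. Since $\|f\|^2\le e^{2\nu/\kappa}X$,
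$$E\le CT\,e^{2\nu/\kappa}E_\sigma.$$

By Proposition 1(b) and (4), the scheduled cost matrix of the weakened plant is at most $CTe^{2\nu/\kappa}P_\gamma\preceq CTe^{10\nu/\kappa}P$. The original plant has stronger actuators, so its scheduled cost is no larger. ∎

### Feasibility Results

The next theorem applies to all schedules, periodic or not.

**Theorem 2.** *Let $\sigma$ be any schedule for (3).*

(a) *Suppose some actuator is idle at times $k,\dots,k+\ell-1$. For every $\nu>0$ there is a scalar plant with pole shift $\nu$ and*
$$J_\sigma(k,x)\ge(e^{\nu\ell/2}-1)\,Px^2.$$
*This always applies with $k=0$ and $\ell=\lceil m/d\rceil-1$.*

(b) *Suppose $d\le m/2$ and $n$ exceeds an absolute constant. There is a plant with at most $n$ states and $\nu\le(\log n)^{-2/5}$ such that, for some $x\ne0$,*
$$J_\sigma(0,x)\ge c\,\frac dm\,(\log n)^c\;x^\top Px.$$

*Proof.* In both parts, all columns of $B$ except one are zero.

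(a) Give the idle actuator the coefficient $1$. Take $A=e^{\nu/4}$, $P=e^\nu-1$ and $Q=(1-e^{-\nu/2})P$, which satisfy (2). The states at times $k,\dots,k+\ell$ are unaffected by the input, so the cost is at least
$$Qx^2\sum_{i=0}^{\ell}e^{\nu i/2}=(e^{\nu\ell/2}-e^{-\nu/2})Px^2.$$
Fewer than $m$ actuators are used in the first $\lceil m/d\rceil-1$ steps, which proves the last claim.

(b) *Constants.* The function $1+\cos\omega$ has mean $1$, and $(1+\cos\omega)\log(1+\cos\omega)$ has mean $1-\log2$. Let $\alpha=0.44$, so that $\alpha\log2<1-\log2$. For a small fixed $s\in(0,1)$, the mean of $(1+\cos\omega)^{1-s}$ is then less than $2^{-\alpha s}$. Choose a trigonometric polynomial $h\ge(1+\cos\omega)^{1-s}$, of degree $D\ge1$ and mean $h_0$, such that
$$\vartheta:=2^{\alpha s}h_0<1.$$
Let $r$ be the largest integer with $r\,8^{2^{r+1}}\le n$, and put $N=8^{2^{r+1}}$. Then $\log n\le C2^r$, and we may assume that $r$ is large.

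*A cube of idle times.* Some actuator is idle on a set $\mathcal I_0\subseteq[0,N)$ with $|\mathcal I_0|\ge N/2$. We follow the proof of Szemerédi's cube lemma [27]. Choose positive integers $a_1,\dots,a_r$ in turn, and set $\mathcal I_i=\mathcal I_{i-1}\cap(\mathcal I_{i-1}-a_i)$. We require that no nontrivial relation $\sum c_ia_i=0$ holds with integers $|c_i|\le D$.

At each step this forbids at most $K=D(2D+1)^r$ values of $a_i$. If $|\mathcal I_{i-1}|\ge4K+2$, at least $|\mathcal I_{i-1}|^2/4$ pairs in $\mathcal I_{i-1}$ have an allowed difference. We can then ensure $|\mathcal I_i|\ge|\mathcal I_{i-1}|^2/(4N)$. By induction,
$$|\mathcal I_i|\ge4N\,8^{-2^i}\ge4\cdot8^{2^r}\ge4K+2.$$
Thus $\mathcal I_0$ contains a translate of the $2^r$ distinct subset sums of the $a_i$, and $\sum a_i<N$. Let $g$ be the indicator of this translate, normalized so that $\|g\|=1$. Then
$$F(\omega):=|\hat g(\omega)|^2=\prod_{i=1}^r(1+\cos a_i\omega).$$

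*Its spectrum.* Consider the $rN$ frequencies $2\pi l/(rN)$, and let $\Omega$ be the set of those where $F>2^{\alpha r}$. The average of $F$ over this grid is $1$, so $|\Omega|\le2^{-\alpha r}rN$.

Every nontrivial sum $\sum c_ia_i$ with $|c_i|\le D$ is nonzero and smaller than $rN$ in absolute value. So the grid average of $\prod_ih(a_i\omega)$ is $h_0^r$. Off $\Omega$ we have $F\le2^{\alpha sr}F^{1-s}$, and hence the average of $F\mathbf 1_{\Omega^c}$ is at most $\vartheta^r$.

Let $\mathcal V$ be the space of real $rN$-periodic sequences with spectrum in $\Omega$, with the Euclidean norm on one period. Its dimension is $|\Omega|\le n$. The projection $v$ of the periodization of $g$ onto $\mathcal V$ satisfies
$$\sum_{0\le k<rN}v(k)^2\le1,\qquad\sum_{0\le k<rN}(v(k)-g(k))^2\le\vartheta^r.$$

*The plant.* Let $U$ be the left shift on $\mathcal V$, which is orthogonal. Give the idle actuator the column $b$ defined by $b^\top y=y(-1)$. With $\lambda=2^{1/N}$, set

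$$A=\lambda U,\qquad P^{-1}=\sum_{k\ge1}\lambda^{-4k}(U^\top)^kbb^\top U^k,\qquad Q=(1-\lambda^{-2})P.\tag{14}$$

The sum is positive definite, because $b^\top U^ky=y(k-1)$. In particular $(A,b)$ is controllable. We also have $P^{-1}=\lambda^{-4}U^\top(P^{-1}+bb^\top)U$. Inverting this identity gives (2). Taking determinants gives, for large $n$,
$$\nu=4|\Omega|\log\lambda\le3r\,2^{-\alpha r}\le(\log n)^{-2/5}.$$

Finally, take the dual trajectory $z(k)=\lambda^{-k}U^kv$, $e=0$. Its only nonzero output is $\lambda^{-k-1}v(k)$. Since $g$ vanishes whenever the actuator is active,
$$E_\sigma\le\frac md\big(\vartheta^r+2\cdot4^{-r}\big).$$
The first term comes from the first period, and the second from all later ones. On the other hand,
$$v^\top P^{-1}v\ge\tfrac1{16}\sum_{0\le k<N}v(k)^2\ge\tfrac1{16}(1-\vartheta^{r/2})^2.$$
Proposition 1(c) and $\log n\le C2^r$ complete the proof. ∎

### Tradeoffs

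Fix $m$, $\epsilon$ and $d\le m/2$. Let $\nu_*(n)$ be the supremum of the thresholds for which some schedule achieves the conclusion of Theorem 1(i). For large $n$, Theorems 1 and 2 give
$$\frac{c(m,d,\epsilon)}{\log n\,(\log\log n)^5}\ \le\ \nu_*(n)\ \le\ \frac1{(\log n)^{2/5}}.$$
So $\nu_*(n)=(\log n)^{-\Theta(1)}$. We have not determined the exponent.

For Algorithm 1 itself, a full factor $\log n$ is needed. Let $\ell=\lfloor(m/4d)\log n\rfloor$. The period contains at least $n$ disjoint intervals of length $\ell$. A given actuator is idle throughout each one, independently, with probability at least $n^{-1/2}$. Hence, with high probability, Theorem 2(a) applies with this $\ell$. For fixed $m$, $d$ and $\epsilon$, both the threshold in (i) and the exponent in (ii) are therefore sharp for this construction, up to the factor $(\log\log n)^5$.

## VI. An Unweighted Universal Actuator Schedule

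Suppose now that the actuators can only be switched on or off:
$$x(k+1)=Ax(k)+\sum_{j\in\sigma_k}b_ju_j(k).$$
Let $P^{0}_\sigma(k)$ be the optimal cost matrix of this system. Let $\bar P$ and $\bar\nu$ belong to the averaged plant $(A,\sqrt{d/m}\,B,Q)$, which models ideal time sharing.

**Corollary 1.** *On the event of Theorem 1, every plant with at most $n$ states that obeys Assumption 1 satisfies*
$$P^0_\sigma(k)\preceq C(n/\kappa)\,e^{10\bar\nu/\kappa}\,\bar P.$$
*If $\bar\nu\le\kappa$, and in particular if $\nu\le\kappa$, then*
$$(1-\epsilon)\bar P\preceq P^0_\sigma(k)\preceq(1+\epsilon)\bar P\preceq(1+\epsilon)\frac md\,P.$$

*Proof.* The unweighted system is system (3) for the averaged plant. Apply Theorem 1 and (4). ∎

**Remark 1.** Consider a process with state matrix $A^\top$ and noise covariance $Q$, observed through sensors $b_j^\top$ with independent unit noise. Under the time-reversed schedule, its Kalman filter obeys the same Riccati recursion. Corollary 1 therefore also bounds the periodic steady-state prediction covariance, for all such processes at once.

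## VII. Examples

**Example 1 (Round robin).** Let $d=1$ and $m\ge3$, and let $U$ be the planar rotation by $2\pi/m$. Give one actuator a column $b\neq0$ and the others zero, and define the plant by (14) with any $\lambda>1$. Then $\nu=8\log\lambda$, which can be arbitrarily small.

Round robin uses this actuator once every $m$ steps, and $A^m=\lambda^mI$. One unstable direction is never influenced, so the cost is infinite for some initial states. The schedule of Theorem 1 has the same budget and is within $1+\epsilon$ of full actuation once $8\log\lambda\le\kappa$.

**Example 2 (Lossless oscillator networks).** Let $A$ be orthogonal and $(A,B)$ controllable. Put $t=\operatorname{Trace}(B^\top PB)$ and $\beta=\|B\|_F\sqrt{\operatorname{Trace}Q}$. Taking traces in (2) gives
$$\operatorname{Trace}Q=\operatorname{Trace}\big(PB(I+B^\top PB)^{-1}B^\top P\big)\ge\frac{\|PB\|_F^2}{1+t}.$$
Since $t\le\|B\|_F\|PB\|_F$, we get $t^2\le\beta^2(1+t)$. Hence $\nu\le t\le\beta+\beta^2$. One schedule is therefore near-optimal for all such networks with at most $n$ states and $\beta+\beta^2\le\kappa$, whatever their topology and natural frequencies.

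## VIII. Concluding Remarks

We have shown that a schedule with a hard limit at every step can be fixed in advance for all stabilizable plants of bounded order with positive definite state cost. Its closed-loop loss is governed by the pole shift. The loss is at most $1+\epsilon$ below a threshold that decays polylogarithmically in the dimension, and it grows at most exponentially in the pole shift above that threshold. For $d\le m/2$, both the decay and the exponential growth are necessary.

Three questions remain open. The first is the exponent of $\log n$ in the best threshold, which we place between $2/5$ and $1$. The second is whether the prefactor $n/\kappa$ in Theorem 1(ii) can be replaced by a constant. The third is to construct a schedule satisfying (8) deterministically in polynomial time.
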